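\documentclass{amsart}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\nn}{\mathsf{n}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Op}{Op}

\title[Alternating Diffusion with Nuisance Variables]{Spectral Convergence of Alternating Diffusion with Nuisance Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

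\begin{document}

\begin{abstract}
Alternating diffusion (AD) and landmark alternating diffusion (LAD) are designed to keep what two sensors have in common and to discard what only one of them sees. We prove that they do so on finite samples. For arbitrary smooth sensors and possibly dependent nuisance variables, the leading eigenvalues and eigenvectors converge, uniformly over the data and at an explicit rate, to those of an elliptic operator on the common manifold. This operator need not be self-adjoint. For AD it suffices that both graphs have polylogarithmic degree. For LAD one graph may consist almost entirely of isolated points. With bandwidth $\epsilon$ and sensors of intrinsic dimensions $D_1\le D_2$, LAD needs only about $\epsilon^{-(D_1+D_2)/4}$ samples, and this threshold is sharp up to logarithms. When $D_2>D_1+4$, LAD recovers the common manifold in a regime where AD ignores the second sensor.
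\end{abstract}

\maketitle

\section{Introduction}

When several sensors record one system, each recording mixes the state of the system with effects that concern that sensor alone. A central task of sensor fusion is to keep the former, the \emph{common variable}, and to discard the latter, the \emph{nuisance variables}. Tools for this task include canonical correlation analysis \cite{Hot}, its nonparametric version \cite{NCCA}, jointly smooth functions \cite{JSF}, and correlation maximization with neural networks, for which a finite-sample bound is given in \cite{Lyu}.

This paper concerns alternating diffusion (AD), which multiplies the diffusion matrices of two sensors and embeds the data by the leading eigenvectors of the product. Lederman and Talmon \cite{LT} introduced AD and showed that its integral operator filters out conditionally independent nuisance variables. Talmon and Wu \cite{TW} computed the small bandwidth limit of that operator when each sensor is isometric to a product. Ding and Wu \cite{DW1,DW2} studied the spectrum of AD under high-dimensional noise. Building on \cite{SW}, Yeh, Wu, Talmon and Tsui \cite{LAD} proposed the faster landmark alternating diffusion (LAD). They proved that its matrix, applied to a fixed smooth function, converges in a model without nuisance variables. These results leave open the question on which the use of both algorithms rests. Are the eigenvectors computed from a finite sample free of the nuisance variables, and how many samples does this take?

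For one sensor, spectral convergence is well understood \cite{GGHS,CG,DWW,GLV,AV}, but the arguments that reach sparse graphs rely on self-adjointness. The AD walk is not reversible, and its invariant measure is not explicit. On a sparse graph it has a random drift that is much larger than the operator to be estimated. Moreover, the limit should live on a manifold of lower dimension than either sensor.

We answer the question in Theorem \ref{thm:main}. The leading eigenvalues and eigenvectors of AD and LAD converge to those of an explicit operator on the common manifold. We need neither a product metric nor any independence of the nuisance variables, and polylogarithmic degrees suffice. For LAD the graph of the second sensor may even be far below its connectivity scale, provided that the product of the two degrees is large. The sample size is then governed by the average of the two sensor dimensions instead of their maximum. Theorem \ref{thm:neg} shows that this threshold is sharp up to logarithms, and that AD does not share it in general. Landmarks, which were introduced to save computation, can therefore also save samples.

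The proof reduces the walk to an operator on the common manifold and expands that operator in the sampling noise up to order $\log n$. An inequality between cycle ranks of graphs controls all terms and shows that the nuisance variables average the noise. A reflection cancels the leading drift of every term. Several ideas are borrowed. High powers of a nonsymmetric noise matrix are used in \cite{Tao,CCF,BCN}, and symmetry removes the drift of a walk in a random environment in \cite{BK}. We also use a splitting in the manner of Nummelin \cite{Num}, the semiclassical view of random walks of Lebeau and Michel \cite{LM}, and the fact that drifts of regularity just above $-1/2$ can be treated as perturbations \cite{FIR}.

Section \ref{sec:alg} recalls the algorithms. Section \ref{sec:main} describes the model and states the results, and Section \ref{sec:ex} works out an example. The proofs of the two theorems are in Section \ref{sec:proof}.

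\section{Background on AD and LAD}\label{sec:alg}

The data are pairs $(s_i,r_i)\in\R^{p_1}\times\R^{p_2}$, $1\le i\le n$. Given kernels $K^{(1)},K^{(2)}$ and a bandwidth $\epsilon>0$, put
\[
\bW^{(1)}_{ij}=K^{(1)}\big(|s_i-s_j|^2/\epsilon\big),\qquad
\bW^{(2)}_{ij}=K^{(2)}\big(|r_i-r_j|^2/\epsilon\big),
\]
and $\bM^{(\ell)}=\diag(\bW^{(\ell)}\mathbf 1)^{-1}\bW^{(\ell)}$. The \emph{AD matrix} is $\bM^{(1)}\bM^{(2)}$. Two bandwidths with a fixed ratio are covered by rescaling a kernel.

LAD uses in addition landmarks $(a_k,b_k)$, $1\le k\le m$, where $m\le n$. Put
\[
\bar\bW^{(1)}_{ik}=K^{(1)}\big(|s_i-a_k|^2/\epsilon\big),\qquad
\bar\bW^{(2)}_{ik}=K^{(2)}\big(|r_i-b_k|^2/\epsilon\big),
\]
and $\bar{\mathbf D}^{(2)}=\diag(\bar\bW^{(2)\top}\bar\bW^{(2)}\mathbf 1)$. For $\alpha\in[0,1]$, the \emph{$\alpha$-LAD matrix} is obtained from
\[
\bar\bW^{(1)}(\bar{\mathbf D}^{(2)})^{-\alpha}\bar\bW^{(2)\top}
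\]
by dividing each row by its sum. When $\alpha=0$ the middle factor is omitted. The nonzero eigenvalues and their eigenvectors can be computed from an $m\times m$ matrix \cite{LAD}. We write $\bM$ for the AD or LAD matrix under discussion. Both algorithms embed the data by the leading right eigenvectors of $\bM$.

\section{Asymptotic Analysis under the Manifold Setup}\label{sec:main}

\subsection{Manifold setting}

Let $\M,\N_1,\N_2$ be smooth, compact, connected Riemannian manifolds without boundary, of dimensions $d\ge1$ and $d_1,d_2\ge0$. The common variable is $x\in\M$, and the nuisance variables are $y\in\N_1$ and $z\in\N_2$. Put
\[
\Omega=\M\times\N_1\times\N_2,\qquad \cS_\ell=\M\times\N_\ell,\qquad D_\ell=d+d_\ell .
\]
A point $\omega=(x,y,z)\in\Omega$ is recorded as $(\iota^{(1)}(x,y),\iota^{(2)}(x,z))$. Functions on $\M$ or $\cS_\ell$ are also regarded as functions on the larger products.

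\begin{assumption}\label{asp}\leavevmode
\begin{enumerate}
\item The sensors $\iota^{(\ell)}:\cS_\ell\to\R^{p_\ell}$ are smooth embeddings.
\item The data are the recordings of i.i.d.\ points $(x_i,y_i,z_i)$ with law $\nu$. The landmarks are the recordings of an independent i.i.d.\ sample with law $\nu^\Z$. Both laws have smooth positive densities on $\Omega$.
\item The kernels $K^{(\ell)}:[0,\infty)\to[0,\infty)$ are smooth and positive at $0$. They and all their derivatives decay exponentially.
\end{enumerate}
\end{assumption}

Gaussian and compactly supported kernels are both allowed. Landmarks drawn at random from the dataset satisfy (2) once they are removed from it.

Give $\cS_\ell$ the metric induced by $\iota^{(\ell)}$, with gradient $\nabla^{(\ell)}$, Laplacian $\Delta^{(\ell)}$ and volume $dV^{(\ell)}$. Let $p^{(\ell)}$ and $p^{(\ell)}_\Z$ be the densities of the $\cS_\ell$-marginals of $\nu$ and $\nu^\Z$. For a smooth positive $w$ on $\cS_\ell$, put
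\[
\cL^{(\ell)}_w=\frac{\sigma_\ell}{2}\Big(\Delta^{(\ell)}+2\nabla^{(\ell)}\log w\cdot\nabla^{(\ell)}\Big),\qquad
\sigma_\ell=\frac{\int_{\R^{D_\ell}}v_1^2K^{(\ell)}(|v|^2)\,dv}{\int_{\R^{D_\ell}}K^{(\ell)}(|v|^2)\,dv}.
\]

\begin{definition}\label{def:L}
Let $\tilde\nu=\nu$ for AD, and $\tilde\nu=(p^{(2)})^{1-\alpha}(p^{(2)}_\Z)^{-\alpha}\nu^\Z$ for $\alpha$-LAD. Let $\tilde p$ be the density of the $\cS_1$-marginal of $\tilde\nu$. For fixed $x$, the \emph{nuisance chain} moves from $y$ to $y'$ by drawing $z$ from $\tilde\nu(dz|x,y)$ and then $y'$ from $\nu(dy'|x,z)$. Let $\varpi(dy|x)$ be its stationary law. The \emph{limit operator} on $\M$ is
\[
\cL f(x)=\iint\Big[\cL^{(1)}_{\tilde p}f(x,y)+\cL^{(2)}_{p^{(2)}}f(x,z)\Big]\,\tilde\nu(dz|x,y)\,\varpi(dy|x).
\]
\end{definition}

The nuisance chain has a smooth positive transition density. Hence $\varpi$ is unique, and its density is positive and smooth in $(x,y)$. For AD the chain is a Gibbs sampler, so
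\[
\cL f(x)=\EE_\nu\big[\cL^{(1)}_{p^{(1)}}f+\cL^{(2)}_{p^{(2)}}f\,\big|\,x\big].
\]
The same operator is obtained for $1/2$-LAD with $\nu^\Z=\nu$. In all cases $\cL$ is the Laplacian of a smooth metric on $\M$ plus a smooth vector field. Its spectrum is discrete, and only finitely many eigenvalues of $-\cL$ lie to the left of any vertical line.

\subsection{Spectral convergence}

We treat three cases together. Each has an effective sample size $N$ and an effective dimension $D$.
\begin{center}
\begin{tabular}{clcc}
\toprule
Case & Algorithm & $N$ & $D$\\
\midrule
I & AD & $n$ & $\max\{D_1,D_2\}$\\
II & $\alpha$-LAD, $0\le\alpha\le1$ & $m$ & $\max\{D_1,D_2\}$\\
III & $0$-LAD & $m\min\{1,n\epsilon^{D_2/2}\}$ & $D_1$\\
\bottomrule
\end{tabular}
\end{center}
Define the \emph{effective degree} $\kappa$ and the error level $\cE$ by
\[
\kappa=N\epsilon^{D/2},\qquad \cE=\epsilon+\frac1\kappa+\frac1{\sqrt{N\epsilon}} .
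\]

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{asp} holds and that $D>d$. Fix $R>0$ that is not the real part of an eigenvalue of $-\cL$. Let $\phi_1,\dots,\phi_q$ be a basis of the sum of the generalized eigenspaces of $-\cL$ for the eigenvalues of real part less than $R$, and write $-\cL\phi_a=\sum_b\phi_b\Lambda_{ba}$. There are constants $C_1>0$ and $C_0>2C_1$ with the following property. If $n$ is large and
\[
\epsilon\le(\log n)^{-C_0},\qquad \kappa\ge(\log n)^{C_0},
\]
then, with probability at least $1-n^{-2}$, the matrix $\bM$ is well defined and has exactly $q$ eigenvalues of modulus at least $1-R\epsilon$, counted with algebraic multiplicity. The corresponding invariant subspace has a basis $\mathbf U\in\mathbb C^{n\times q}$ such that $\bM\mathbf U=\mathbf U(I-\epsilon\hat\Lambda)$ and
\[
\|\hat\Lambda-\Lambda\|+\max_{i\le n,\ a\le q}|\mathbf U_{ia}-\phi_a(x_i)|\le(\log n)^{C_1}\cE .
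\]
\end{theorem}

The hypothesis $D>d$ says that a nuisance variable is present, in Case III in the first sensor. It gives $N\epsilon\ge\kappa$, so the error bound tends to zero. A simple eigenvalue and its suitably normalized eigenvector converge at the stated rate. For comparison, the pointwise error bound of \cite{LAD} is of order $\kappa^{-1/2}\epsilon^{-1}$, and the order conjectured there is $(\kappa\epsilon)^{-1/2}$. Theorem \ref{thm:main} applies also when both diverge.

\begin{corollary}
If $R$ is large enough, then $\Phi=(\phi_1,\dots,\phi_q)$ is a smooth embedding of $\M$. The rows of $\mathbf U$ thus approximate uniformly the points $\Phi(x_i)$ of an embedded copy of the common manifold.
\end{corollary}

\begin{proof}
By Keldysh's theorem \cite[Ch.~V]{GK}, the generalized eigenfunctions of a first order perturbation of a Laplacian on a closed manifold span a dense subspace of $L^2$. Applying powers of a resolvent shows that this subspace is dense in every Sobolev space, hence in $C^1$. Embeddings form an open set in $C^1$, so some linear image of $\Phi$ is an embedding when $R$ is large. Then so is $\Phi$.
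\end{proof}

When $D\ge4$ we have $(N\epsilon)^{-1/2}\le\epsilon+1/\kappa$. Choosing $\epsilon=1/\kappa$ gives the following rates.

\begin{corollary}
If $D=\max\{D_1,D_2\}\ge4$, then AD attains the error $n^{-2/(D+2)}$ up to logarithms. If $D_1\ge4$, $d_1\ge1$ and $D_2\ge D_1+2$, then $0$-LAD with $m=n$ attains the error $n^{-4/(D_1+D_2+2)}$ up to logarithms.
\end{corollary}

\subsection{Sharpness, and a comparison of AD and LAD}

In Case III the number $n\epsilon^{D_2/2}$ may tend to zero, so that most landmarks have no data point nearby in the second sensor. For $m=n$ and $D_1\le D_2$, the theorem requires only $n\gtrsim\epsilon^{-(D_1+D_2)/4}$, up to logarithms. Here is the converse. We write $\|\cdot\|_{\infty\to\infty}$ for the maximal absolute row sum.

\begin{theorem}\label{thm:neg}
Suppose that Assumption \ref{asp} holds and that $\epsilon\to0$ as $n\to\infty$. The following statements hold with probability tending to one.
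\begin{enumerate}
\item Let the kernels have compact support. If $d_1\ge1$ and $\kappa\to0$ in Case III, then all but $o(n)$ rows of $\bar\bW^{(1)}\bar\bW^{(2)\top}$ vanish. If $n\epsilon^{\min\{D_1,D_2\}/2}\to0$, then the eigenvalue $1$ of the AD matrix has multiplicity $n-o(n)$.
\item If $n\epsilon^{D_2/2}\le1$ and $n^2\epsilon^{(D_1+D_2)/2}\ge(\log n)^{C_0}$ with $C_0$ large enough, then
\[
\epsilon^{-1}\|\bM^{(1)}\bM^{(2)}-\bM^{(1)}\|_{\infty\to\infty}\le Cn\epsilon^{D_2/2-1}\log n .
\]
\end{enumerate}
\end{theorem}

By (1), the condition on $\kappa$ in Theorem \ref{thm:main} is sharp up to the power of the logarithm for $0$-LAD, and for AD when $D_1=D_2$. Part (2) separates the two algorithms, since $\|A^k-B^k\|_{\infty\to\infty}\le k\|A-B\|_{\infty\to\infty}$ for stochastic matrices.

\begin{corollary}
Let $d_1\ge1$ and $D_2>D_1+4$. Take $\epsilon=n^{-2/a}$ and $m=\lceil n^b\rceil$, where
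\[
\frac{D_1+D_2}2<a<D_2-2,\qquad \frac{D_1+D_2}a-1<b<1 .
\]
Then $0$-LAD recovers the common manifold in the sense of Theorem \ref{thm:main}. With the same data and bandwidth, for every fixed $T$,
\[
\max_{k\le T/\epsilon}\big\|(\bM^{(1)}\bM^{(2)})^k-(\bM^{(1)})^k\big\|_{\infty\to\infty}\to0
\]
in probability. Thus AD reduces to the diffusion of the first sensor alone.
\end{corollary}

The reason is that the AD walk stays in place when it finds no neighbor in the second sensor. The LAD walk is conditioned to pass through a landmark that has one.

\section{An Explicit Example}\label{sec:ex}

The limit operators in \cite{TW,LAD} are described there as self-adjoint, and it is hypothesized in \cite{LAD} that the eigenvalues are asymptotically real. In our setting this fails even for independent variables. Let $\M=\N_1=\N_2=\R/2\pi\mathbb Z$ and $K^{(\ell)}(t)=e^{-t/2}$, and take
\[
\iota^{(1)}=(e^{i(x+\cos y)},e^{iy}),\qquad \iota^{(2)}=(e^{ix},e^{iz}),\qquad d\nu\propto(2+\cos y)\,dx\,dy\,dz .
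\]
The coordinates $(x+\cos y,y)$ are Euclidean for the first sensor. For $f=f(x)$ we get $\cL^{(2)}_{p^{(2)}}f=f''/2$ and
\[
\cL^{(1)}_{p^{(1)}}f=\frac{1+\sin^2y}{2}f''+\Big(\frac{\cos y}2-\frac{\sin^2y}{2+\cos y}\Big)f' .
\]
Averaging gives $\cL f=\frac54f''-\frac18f'$. The leading eigenvalues of the AD matrix are therefore $1-\epsilon(\frac54k^2+\frac i8k)+o(\epsilon)$, with eigenvectors close to $e^{ikx}$. The nuisance variable has left the eigenvectors, but it drives a current around the common circle.

\section{Proof of the Main Theorems}\label{sec:proof}

\subsection{Some background material for the proof}

Put $h=\sqrt\epsilon$, $L=\log n$ and $\eta=\kappa^{-1/2}$. The constant $C$ never depends on $n$, $m$, $\epsilon$ or $C_0$, and $C_0$ is chosen last. We write $X\prec Y$ for $X\le L^CY$. Thus $L^Ch$ and $L^C\eta$ are at most $1/L$ wherever they occur. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$. Note that $h,\eta\ge1/n$. Functions are complex valued.

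Let $\|f\|_s=\sup_{j\ge0}2^{js}\|\Box_jf\|_\infty$ be the norm of the H\"older--Zygmund space $C_*^s(\M)$, $s\in\R$. The Littlewood--Paley blocks $\Box_j$ are defined with a fixed partition of unity and charts with values in a torus. Let $\Psi^k$ denote the pseudodifferential operators with symbols in $S^k=S^k_{1,0}$, and fix a quantization with $\Op(1)=I$. We use the following standard facts.
\begin{itemize}
\item An operator in $\Psi^k$ maps $C_*^{s+k}$ to $C_*^s$, with norm controlled by finitely many seminorms \cite[Ch.~13, \S8]{Tay}.
\item The map $(a,b)\mapsto\Op(a)\Op(b)-\Op(ab)$ is continuous from $S^k\times S^{k'}$ to $\Psi^{k+k'-1}$ \cite[\S18.1]{Hor}.
\item Bony's decomposition \cite[\S2.8]{BCD} gives
\begin{equation}\label{eq:bony}
\|fg\|_{-1/2}\le C\|g\|_{1/2}\sum_j2^{-j/2}\|\Box_jf\|_\infty .
\end{equation}
\end{itemize}
All symbol bounds below refer to the finitely many seminorms that these facts require. Splitting the dyadic sum at $2^j=n^2$ gives
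\begin{equation}\label{eq:log}
\|f\|_\infty\le CL\|f\|_0+Cn^{-3}\|f\|_{3/2}.
\end{equation}
On $C(\M)$ we also use the complete norm
\[
\|w\|_Y=\|w\|_{-1/2}+h^{1/2}\|w\|_\infty .
\]

We now turn $\bM$ into an operator. Let $\nu_n$ and $\nu^\Z_m$ be the empirical measures on $\Omega$, and put
\[
\kk_\ell(\omega,\omega')=h^{-D_\ell}K^{(\ell)}\big(|\iota^{(\ell)}(\omega)-\iota^{(\ell)}(\omega')|^2/h^2\big).
\]
For AD let $P=P_1P_2$, where $P_\ell u=\int\kk_\ell(\cdot,\omega)u(\omega)\,d\nu_n\big/\int\kk_\ell(\cdot,\omega)\,d\nu_n$. For LAD let $Pu=Au/A1$, where
\begin{align*}
Au&=\iint\kk_1(\cdot,\omega)\,\mathsf d(\omega)^{-\alpha}\,\kk_2(\omega,\omega')u(\omega')\,d\nu^\Z_m(\omega)\,d\nu_n(\omega'),\\
\mathsf d&=\iint\kk_2(\cdot,\omega)\kk_2(\omega,\omega')\,d\nu_n(\omega)\,d\nu^\Z_m(\omega').
\end{align*}
When the denominators are positive, $P$ is a Markov operator of finite rank on $C(\cS_1)$. It is the restriction to the sample followed by an extension, and $\bM$ is the composition in the other order. Restriction therefore identifies the generalized eigenspaces of $P$ and $\bM$ for nonzero eigenvalues.

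Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Replacing $K^{(\ell)}(t)$ by $K^{(\ell)}(t)\chi(t/L^2)$ changes $\kk_\ell$ negligibly and preserves Assumption \ref{asp} uniformly. From now on $\kk_\ell$ denotes the truncated kernel, except in the definition of $P$. It vanishes beyond distance $CLh$ in $\cS_\ell$. Define $\bar P$ like $P$, but with the truncated kernels and the measures $\nu,\nu^\Z$. Put $E=P-\bar P$, so that $E1=0$.

Let $\Pi u(x)=\int u(x,y)\varpi(dy|x)$. Fix $\beta\in(0,1/2]$ with $\nu(dy|x,z)\ge2\beta\varpi(dy|x)$, and put
\[
B=\bar P-\beta\bar P\Pi .
\]
The operator $B$ arises from $\bar P$ by replacing $\nu(dy'|x',z')$, in the integration against $u$, by $\nu(dy'|x',z')-\beta\varpi(dy'|x')$. It is therefore positive, and $B1=1-\beta$. On $C(\M)$ it equals $(1-\beta)\bar P$.

Surround the eigenvalues of $\Lambda$ by small disjoint closed discs in $\{\operatorname{Re}\mu<R\}$, and let $\mathcal C$ be the union of their boundary circles. Write
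\[
\lambda=1-h^2\mu,\qquad \gamma=\lambda-1+\beta .
\]
We call $\mu$ \emph{admissible} if it lies outside the open discs and $1-Rh^2\le|\lambda|\le2$. Points of $\mathcal C$ are admissible for small $h$. For admissible $\mu$ we have $\beta/2\le|\gamma|\le3$, and we define
\begin{equation}\label{eq:HV}
\begin{gathered}
H=\gamma(\lambda-B)^{-1}=\frac\gamma\lambda\sum_{j\ge0}\lambda^{-j}B^j,\qquad
V=H\bar P|_{C(\M)}=\frac{\gamma}{1-\beta}\sum_{j\ge1}\lambda^{-j}B^j|_{C(\M)},\\
T=\Pi V,\qquad \cL_h=\beta h^{-2}(T-I).
\end{gathered}
\end{equation}
The operators $H$, $V$ and $T$ are uniformly bounded in the sup norm and preserve constants. The terms with $j>L^2$ have a kernel that is negligible together with any fixed number of derivatives. Let $\kk_0$ be the kernel of $\sum_{1\le j\le L^2}\lambda^{-j}B^j$.

\subsection{Bias analysis}

Fix a finite atlas of $\M$ and an integer $J$ large enough for the symbol bounds below.

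\begin{definition}
A kernel $\kk$ on $\cS_1\times\cS_1$ is \emph{regular of size $A$} if it vanishes for $\operatorname{dist}(x,x')>L^Ch$ and, in each chart,
\[
\kk\big((x,y),(x+hv,y')\big)=h^{-d}a(x,y,y',v,h).
\]
Here the amplitude $a(x,y,y',v,t)$ is defined for $|t|\le h$, is supported in $|v|\le L^C$, and is invariant under $(v,t)\mapsto(-v,-t)$. Its derivatives of order at most $J$ are bounded by $A(1+|v|)^{-J}$. The definition for kernels on $\M\times\M$ is the same without $y,y'$.
\end{definition}

The symmetry comes from the following identity in a chart of $\cS_\ell$:
\begin{equation}\label{eq:reflect}
\frac{\iota^{(\ell)}(\omega+tv)-\iota^{(\ell)}(\omega+tv')}t
=\int_0^1d\iota^{(\ell)}\big(\omega+tv'+\rho t(v-v')\big)(v-v')\,d\rho .
\end{equation}
The right side is smooth across $t=0$. Its length is comparable to $|v-v'|$ and is unchanged when $t,v,v'$ all change sign.

\begin{lemma}\label{lem:bias}
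The kernel $\kk_0$ is regular of size $C$, uniformly in admissible $\mu$. For $\phi\in C^\infty(\M)$ and bounded admissible $\mu$, we have $V\phi=\phi+O(h^2)$ and $\cL_h\phi=\cL\phi+O(h^2)$ in the sup norm.
\end{lemma}

\begin{proof}
The integral $\bar Pu(x,y)$ involves an intermediate and a final point. Write them as $(x+tv_1,\exp_y(tv_2),z)$ and $(x+tv,y',\exp_z(tv_3))$ with $t=h$. The Jacobian cancels the factor $h^{-D_1-D_2}$. Now let $t$ vary in $[-h,h]$, using the bandwidth $t^2$ throughout. By \eqref{eq:reflect}, the normalizing degrees are smooth and even in $t$. The integrand is smooth, is invariant under a change of sign of $t$ and all the $v$'s, and decays exponentially with its derivatives. Integrating over $v_1,v_2,v_3,z$ shows that $\bar P$ and $B$ are regular of size $C$, for any fixed $J$. The amplitude $a$ of $B$ is nonnegative and has mass $1-\beta$ in $(v,y')$ for every $t$.

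The amplitude of $B^j$ is the integral of
\[
\prod_{i=1}^ja\big(x+t(v_1+\dots+v_{i-1}),y_{i-1},y_i,v_i,t\big),\qquad v_j=v-\sum_{i<j}v_i,
\]
over $v_i,y_i$ with $1\le i<j$. A derivative of order at most $J$ affects at most $J$ factors. The resulting polynomial weights and $(1+|v|)^J$ are together bounded by $Cj^C\sum_i(1+|v_i|)^{2J}$. Bound the last factor, with its weight, by its supremum, and integrate the others in reverse order. All but $J+1$ of them contribute exactly $1-\beta$. Hence $B^j$ is regular of size $Cj^C(1-\beta)^j$ for $j\le L^2$, and the first claim follows.

The standard expansion \cite{CL} reads, for smooth $f$ and $w>0$,
\[
\frac{\int\kk_\ell(\cdot,\omega)fw\,dV^{(\ell)}}{\int\kk_\ell(\cdot,\omega)w\,dV^{(\ell)}}=f+h^2\cL^{(\ell)}_wf+O(h^4).
\]
Apply it to the final point with $w=p^{(2)}$. The intermediate point is then weighted by a constant multiple of $(1+O(h^2))\tilde\nu$, where the error is $O(h^2)$ with all derivatives. A second application gives
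\[
\bar P\phi=\phi+h^2\psi+O(h^4),\qquad
\psi=\cL^{(1)}_{\tilde p}\phi+\int\cL^{(2)}_{p^{(2)}}\phi\ \tilde\nu(dz|x,y),
\]
and $\Pi\psi=\cL\phi$. Since $(\lambda-B)\phi=\gamma\bar P\phi-\lambda(\bar P\phi-\phi)$,
\[
V\phi=\phi+(\lambda/\gamma)h^2H\psi+O(h^4).
\]
At $t=0$, the operator $\bar P$ becomes the nuisance chain, so $\Pi B=(1-\beta)\Pi$ and $\Pi H=\Pi$ there. By evenness in $t$, we get $\Pi H\psi=\Pi\psi+O(h^2)$ at $t=h$. Finally, $\beta\lambda/\gamma=1+O(h^2)$ for bounded $\mu$.
\end{proof}

For a kernel $\kk$ on $\M\times\M$, write
\[
S_\kk f(x)=h^{-2}\int\kk(x,x')\big(f(x')-f(x)\big)\,dx' .
\]

\begin{lemma}\label{lem:symbol}
If $\kk$ is regular of size $A$, then $h^\rho S_\kk=O(A)$ in $\Psi^{2-\rho}$ for $0\le\rho\le2$, and
\[
\|S_\kk f\|_Y\le CA\min\{h^{-3/2}\|f\|_\infty,\|f\|_{3/2}\}.
\]
\end{lemma}

\begin{proof}
The symbol is $h^{-2}\int(e^{ihv\cdot\xi}-1)a(x,v,h)\,dv$. The first moment $\int va(x,v,t)\,dv$ is odd in $t$, so at $t=h$ it is $O(Ah)$ together with its $x$-derivatives. Use Taylor's formula for $h|\xi|\le1$ and integration by parts for $h|\xi|\ge1$. A derivative of the symbol of order $k$ in $\xi$, and of any required order in $x$, is then at most
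\[
CA\min\{1+|\xi|,h^{-1}\}^2(1+|\xi|)^{-k}.
\]
This is the first claim. The cases $\rho=0$ and $\rho=3/2$ bound $\|S_\kk f\|_{-1/2}$. Clearly $\|S_\kk f\|_\infty\le CAh^{-2}\|f\|_\infty$. Taylor's formula and the first moment bound give $\|S_\kk f\|_\infty\le CAh^{-1/2}\|f\|_{3/2}$.
\end{proof}

\begin{lemma}\label{lem:res}
For small $h$ and admissible $\mu$, the operator
\[
G=h^2(\gamma-\beta T)^{-1}=(-\cL_h-\mu)^{-1}
\]
exists on $C(\M)$, and
\begin{equation}\label{eq:G}
\gamma G=h^2I+\beta GT,\qquad \|GTw\|_{s+2}\le C\|w\|_s\quad\text{for }s\in\{-2,-1/2\}.
\end{equation}
Moreover, $G\to G_0:=(-\cL-\mu)^{-1}$ in operator norm on $C(\M)$, uniformly on $\mathcal C$.
\end{lemma}

\begin{proof}
Let $\Delta$ be the Laplacian of $\M$, and write
\[
(1-h^2\Delta)(-\cL_h-\mu)=\mathcal A-\mu,\qquad \mathcal A=-(1-h^2\Delta)\cL_h+h^2\mu\Delta .
\]
By Lemmas \ref{lem:bias} and \ref{lem:symbol}, and since $h^2|\mu|\le3$, the family $\mathcal A$ is bounded in $\Psi^2$. Let $\hat a(x,\zeta)$ be the Fourier transform in $v$ of the amplitude of $T$ at $t=0$. Passing from $t=0$ to $t=h$ adds $h$ times a rapidly decreasing function that vanishes at $\zeta=0$. Hence, modulo a bounded family in $\Psi^1$, we have $\mathcal A=\Op(\mathsf a)$ with
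\[
\mathsf a-\mu=(1+h^2|\xi|^2)\,h^{-2}\big(\gamma-\beta\hat a(x,h\xi)\big).
\]
By \eqref{eq:HV}, $\hat a=\gamma\sum_{j\ge1}\lambda^{-j}(1-\beta)^{j-1}\hat a_j$, where the $\hat a_j$ are characteristic functions of even probability densities. The first density is bounded below near the origin. With $\langle\zeta\rangle_*=\min\{|\zeta|^2,1\}$ and some $c>0$, it follows that
\[
|\beta\hat a/\gamma|\le\frac{\beta}{|\lambda|-1+\beta}-c\langle\zeta\rangle_*\le1+Ch^2-c\langle\zeta\rangle_*,
\qquad |\hat a-1|\le C\langle\zeta\rangle_* .
\]
So $|\gamma-\beta\hat a|$ is bounded below both by $c\langle\zeta\rangle_*-Ch^2$ and by $h^2|\mu|-C\langle\zeta\rangle_*$. A convex combination of these bounds gives, with a smaller $c$,
\[
|\mathsf a-\mu|\ge c(|\xi|^2+|\mu|)\qquad\text{when }|\xi|^2+|\mu|\ge C .
\]

Let $\mathsf b$ be $(\mathsf a-\mu)^{-1}$, smoothly cut off to this region. Then $\mathsf b$ is bounded in $S^{-2}$, and $|\mu|^{1/2}\mathsf b$ is bounded in $S^{-1}$. Thus $\Op(\mathsf b)(\mathcal A-\mu)-I$ is bounded in $\Psi^{-1}$, and it is $O(|\mu|^{-1/2})$ in $\Psi^0$ for large $|\mu|$. For smooth $f$ we obtain
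\[
\|f\|_{s+2}\le C\|(\mathcal A-\mu)f\|_s+C\min\big\{\|f\|_{s+1},(1+|\mu|)^{-1/2}\|f\|_{s+2}\big\}.
\]
The last term can be dropped. This is clear for large $|\mu|$. Suppose it fails along a sequence with $h\to0$ and $\mu$ bounded. Then there are $f_h$ with $\|f_h\|_{s+2}=1$ and $\|(\mathcal A-\mu)f_h\|_s\to0$. Along a subsequence, $\mu\to\mu_0$ and $f_h\to f$ in $C_*^{s+1}$, and the estimate shows that $f\ne0$. The operators $\mathcal A$ are bounded in $\Psi^2$ and converge to $-\cL$ on smooth functions. Hence $-\cL f=\mu_0f$. But $\operatorname{Re}\mu_0\le R$ and $\mu_0$ lies outside the open discs, a contradiction.

Since $T$ is smoothing, the estimate shows that $\gamma-\beta T$ is injective on $C(\M)$, hence invertible. The identity in \eqref{eq:G} is immediate. For the inequality, take $f=GTw$. Then $(\mathcal A-\mu)f=(1-h^2\Delta)Tw$, and $(1-h^2\Delta)T$ is bounded in $\Psi^0$ because the symbol of $T$ decreases rapidly in $h\xi$.

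Finally,
\[
\gamma(G-G_0)=(h^2I+\beta GT)(\cL_h-\cL)G_0 .
\]
The operator $G_0$ maps $C(\M)$ boundedly to $C_*^2$, and $\cL G_0$ is bounded on $C(\M)$. So $h^2(\cL_h-\cL)G_0=\beta(T-I)G_0-h^2\cL G_0=O(h)$. Also, $\cL_h-\cL$ is bounded from $C_*^{3/2}$ to $C_*^{-1/2}$ and tends to zero on smooth functions. By compactness it tends to zero in norm from $C_*^2$ to $C_*^{-1/2}$. Now apply \eqref{eq:G}.
\end{proof}

\subsection{Variance analysis}

We expand the noise into integrals indexed by trees.

\begin{definition}
A \emph{tree} $\tau$ has a root $o$, a marked vertex $*$, and edges with colors $0,1,2$. Each vertex $v$ carries a variable $\omega_v\in\Omega$. An edge of color $\ell$ from $v$ to its child $v'$ carries $\kk_\ell(\omega_v,\omega_{v'})$, times a deterministic weight bounded in $C^J(\Omega^2)$. Each $v\ne o$ is either a \emph{data vertex}, integrated against $\nu$ or $\nu_n-\nu$, or a \emph{landmark vertex}, integrated against $\nu^\Z$ or $\nu^\Z_m-\nu^\Z$. It is \emph{noisy} if its measure is random. We write $I_\tau u(\omega_o)$ for the integral of $u(\omega_*)$ times all edge factors.

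In Cases I and II, the \emph{order} of $\tau$ is its number of noisy vertices. In Case III we allow only trees in which the edges of color $2$ are vertex-disjoint, each joins a landmark vertex to a data vertex, and together they cover the noisy vertices. The order is then the number of edges of color $2$ with a noisy end.
\end{definition}

Call a tree \emph{terminal} if $*$ is a leaf that is not noisy and is attached by an edge of color $0$, and if $I_\tau u$ is a function on $\cS_1$. On $C(\M)$, the operator $I_\tau$ then has a kernel $\nn_\tau(\omega,x')$. We write $\Pi\nn_\tau(x,x')$ for its average over $y$.

\begin{lemma}\label{lem:tree}
Let $\tau$ have order $r\ge1$ and at most $\min\{Cr,L^4\}$ edges, and let $p\le L^6$ be a positive even integer. Let $Z(\omega_o)$ be the integral defining $I_\tau$, with $u(\omega_*)$ replaced by any deterministic function of the vertices that is bounded by $1$ on the support of the edge factors.
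\begin{enumerate}
\item For each $\omega_o$, we have $\|Z(\omega_o)\|_{L^p}\le(L^C\eta)^r$.
\item Suppose that $Z$ is a function on $\cS_1$. Let $h^d\le\theta\le1$, and let $\varphi$ be a complex measure on $\M$ such that $|\varphi|$ has total mass at most $1$ and mass at most $\theta$ on each ball of radius $h$. Then $X=\int\Pi Z\,d\varphi$ satisfies
\[
\|X-\EE X\|_{L^p}\le(L^C\eta)^r(h^{D-d}\theta)^{1/2}.
\]
\item If $\tau$ is terminal, then $\EE\,\Pi\nn_\tau$ is regular of size $(L^C\eta)^r$. It vanishes when $r=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the $p$-th moment as the expectation of an integral over $p$ copies of $\tau$, half of them conjugated. For (1), glue the roots into one vertex. For (2), keep them distinct. Each centered empirical measure is an average, over the samples, of a Dirac mass minus its mean. So the moment is a sum over assignments of samples to the noisy vertices.

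An assignment defines a multigraph $\Gamma$, obtained by identifying the vertices that receive the same sample. Let $c^X$ and $c^Z$ be the resulting decreases in the numbers of data and landmark vertices, and put $c=c^X+c^Z$. Let $j$ be the decrease in the number of connected components, so that $j=0$ in (1). Let $c_\ell$ be the cycle rank of the subgraph of color $\ell$. The cycle rank of $\Gamma$ is $c-j$, and edge-disjoint subgraphs have independent cycle spaces. Therefore
\begin{equation}\label{eq:rank}
c_1+c_2\le c-j .
\end{equation}
An assignment contributes zero unless every noisy vertex is identified with another one. In (2) every copy must also share a sample with another copy, so $j\ge p/2$.

The assignments with a given pattern of identifications have total weight at most $n^{-c^X}m^{-c^Z}$. For one of them, expand all the centerings. Its expectation becomes a signed sum of at most $C^{pr}$ deterministic integrals. Each is taken over a graph $\Gamma'$ in which only some of the identifications are made, with the non-root vertices integrated against $\nu$ or $\nu^\Z$.

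In such an integral, an edge of color $\ell$ is at most $Ch^{-d-d_\ell}$, where $d_0=0$. On the support, the $x$-variables of a connected component lie within $L^Ch$ of each other. So do the $y$-variables of a component of color $1$, and the $z$-variables of a component of color $2$. Up to powers of $L$, each non-root vertex thus gains $h^d$, each root beyond the first in a component gains $\theta$, and each edge of a spanning forest of color $\ell$ gains $h^{d_\ell}$. The integral is at most
\begin{equation}\label{eq:vol}
L^{Cpr}\,h^{-dc-d_1c_1-d_2c_2}\,\theta^j,
\end{equation}
with the exponents of $\Gamma'$. A further identification raises $c$ by one, raises $j$ by at most one, and does not lower $c_1$ or $c_2$. Since $\theta\ge h^d$, we may use the exponents of $\Gamma$ in \eqref{eq:vol}.

There are at most $L^{Cpr}$ patterns. For (1) and (2) it therefore suffices to show that
\begin{equation}\label{eq:count}
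n^{-c^X}m^{-c^Z}h^{-dc-d_1c_1-d_2c_2}\le\kappa^{-pr/2}h^{(D-d)j}.
\end{equation}
In Cases I and II, \eqref{eq:rank} bounds the left side by
\[
N^{-c}h^{-dc-(D-d)(c-j)}=\kappa^{-c}h^{(D-d)j},
\]
and $c\ge pr/2$.

In Case III, let $e$ be the number of edges of color $2$ minus the number of connected components that these edges form in $\Gamma$. They were vertex-disjoint before the identifications, so $c=e+c_2$. Each of the $pr$ edges with a noisy end meets another edge, so $e\ge pr/2$. Each component contains a landmark vertex and a data vertex, so $c^Z\le e$ and $c^X\le e$. This gives $c_2\le e$ and, since $m\le n$, also $n^{-c^X}m^{-c^Z}\le m^{-e}n^{-c_2}$. By \eqref{eq:rank}, $c_1\le e-j$. The left side of \eqref{eq:count} is thus at most
\[
(mh^{D_1})^{-e}(nh^{D_2})^{-c_2}h^{d_1j}\le\kappa^{-e}h^{d_1j}.
\]
This proves \eqref{eq:count}.

For (3), make the same expansion with one copy and without subtracting the mean. No pattern survives if $r=1$. In the integral over $\Gamma'$, put $x_v=x+t\xi_v$, with $\xi_o=0$ and $t=h$. In each component of color $1$, choose a base vertex with variable $y$, and write the other variables as $y_v=\exp_y(t\xi'_v)$. Do the same for $z$ in each component of color $2$. This substitution extracts exactly the factor $h^{-d}h^{-dc-d_1c_1-d_2c_2}$, where the first factor remains because $x_*$ is not integrated.

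By \eqref{eq:reflect} and the regularity of $\kk_0$, the remaining integrand extends smoothly to $|t|\le h$. It is invariant under a change of sign of $t$ and all rescaled variables, since this change fixes every $\omega_v$. Each rescaled variable is at most $L^C$ on its support, and by Leibniz's rule its derivatives of order at most $J$ are at most $L^{Cr}$. Integrating over everything except $\xi_*$ gives a regular kernel of size $L^{Cr}h^{-dc-d_1c_1-d_2c_2}$. Now use \eqref{eq:count} with $p=1$ and $j=0$.
\end{proof}

\begin{lemma}\label{lem:noise}
With probability at least $1-n^{-2}$, the operator $P$ is well defined and the following holds for all admissible $\mu$ and all $\vartheta\in[0,1]$. The series $\sum_k(\vartheta HE/\gamma)^k$ converges in operator norm on $C(\cS_1)$, and the operators
\[
W=\sum_{k\ge1}(\vartheta HE/\gamma)^kV,\qquad F=\beta h^{-2}\Pi W
\]
satisfy, for all $f\in C(\M)$ and $a\le q$,
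\begin{align}
\|Wf\|_\infty&\prec\eta\min\{\|f\|_\infty,h\|f\|_{3/2}\},\label{eq:W}\\
\|Ff\|_Y&\prec\eta\min\{h^{-3/2}\|f\|_\infty,\|f\|_{3/2}\},\label{eq:F}\\
\|F\phi_a\|_{-2}&\prec\cE.\label{eq:Fphi}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: expansion.} Put $k_*=\lceil L\rceil$. Each denominator in $P$, and also $\mathsf d$ if $\alpha>0$, is its population version times a factor $1+\delta$. The population versions are bounded below and bounded in $C^J$. Truncate the kernels and, starting with the innermost factor, replace each $(1+\delta)^{-1}$ or $(1+\delta)^{-\alpha}$ by its Taylor polynomial of degree $k_*$. Write each empirical measure as its mean plus a centered measure. The terms without noisy vertices add up to $\bar P$. Thus each $\delta$ becomes a combination of trees of positive order, and so does $E$. Call the latter combination $E_0$.

Express $H$ and $V$ through $\kk_0$, dropping the negligible tails in \eqref{eq:HV}. Composition of operators grafts a root onto a marked vertex, and preserves the restriction on trees in Case III. Hence, for $1\le k\le k_*$, both $(HE_0)^k$ and $(HE_0)^kV$ are combinations of trees of order between $k$ and $CL^3$. The trees in $(HE_0)^kV$ are terminal. Each combination above has at most $C^r$ trees of order $r$, with coefficients at most $C^r$ and with at most $Cr$ edges. Indeed, the series are nested to a bounded depth, their coefficients are at most $1$ in modulus, and $r$ is an ordered sum of positive integers in fewer than $2^r$ ways.

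\emph{Step 2: uniformity.} Take $p$ of order $L^5$ in Lemma \ref{lem:tree}. By Markov's inequality each of its moment bounds becomes, after increasing $C$, a bound that fails with probability at most $e^{-p}$. We use $\exp(CL^3)$ trees. The integrals below depend on boundedly many further parameters, namely $\lambda$ and points of compact manifolds. They are Lipschitz in these parameters, with a deterministic constant $\exp(CL^4)$. A union bound over nets of cardinality $\exp(CL^4)$ makes all the bounds simultaneous, with probability at least $1-n^{-2}$. We work on this event.

By Lemma \ref{lem:tree}(1), each $\delta$ is uniformly at most $L^C\eta\le1/L$. So the denominators are bounded above and below, and each truncation error is at most $n^CL^{-k_*}$, which is negligible. Thus $\|E-E_0\|$ is negligible. Since $\|HE\|\le C$ and $C^{k_*}$ is polynomial in $n$, the expansions of $(HE)^k$ and $(HE)^kV$ for $k\le k_*$ have negligible errors too.

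\emph{Step 3: the tail.} Fix $l$ so large that $(1-\Delta^{(1)})^{-l}$ has a Lipschitz kernel $\mathsf g$. Since $\|HEu\|_{C^{2l}}\le n^C\|u\|_\infty$, the function $HEu$ is a superposition of the functions $\mathsf g(\cdot,\omega)$ with total weight at most $n^C\|u\|_\infty$. By Lemma \ref{lem:tree}(1),
\[
\sup_\omega\|(HE_0)^{k_*}\mathsf g(\cdot,\omega)\|_\infty\le(L^C\eta)^{k_*}.
\]
Hence $\|(HE)^{k_*+1}\|$ is negligible. The series converges, and its terms with $k>k_*$ have a negligible sum.

\emph{Step 4: the estimates.} Summing over $k\le k_*$ and over the trees, we find that $W$ has a kernel $\nn(\omega,x')$ up to a negligible error in operator norm. It is supported in $\operatorname{dist}(x,x')\prec h$. Since $W1=0$, up to a negligible multiple of $\|f\|_\infty$ we have
\[
Wf(x,y)=\int\nn\big((x,y),x'\big)\big(f(x')-f(x)\big)\,dx' .
\]
Remove the marked leaf from each tree, and regard its edge as a factor bounded by $Ch^{-d}$. Lemma \ref{lem:tree}(1) then gives $|\nn|\prec\eta h^{-d}$, which proves \eqref{eq:W}.

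Write $\Pi\nn=\bar\nn+\nn^\circ$, where $\bar\nn$ is the sum of the expectations of the tree terms. Then $F=\beta(S_{\bar\nn}+S_{\nn^\circ})$ up to a negligible error. By Lemma \ref{lem:tree}(3), $\bar\nn$ is regular of size $\prec\eta^2$. By Lemma \ref{lem:symbol}, $S_{\bar\nn}$ satisfies \eqref{eq:F} and \eqref{eq:Fphi}.

It remains to treat $S=S_{\nn^\circ}$. Put $\eta_0=\eta h^{(D-d)/2}$. Since $D>d$,
\begin{equation}\label{eq:gain}
\eta_0\le\eta h^{1/2}.
\end{equation}
Lemma \ref{lem:tree}(2), with $\varphi$ a Dirac mass, gives $|\nn^\circ|\prec\eta_0h^{-d}$. Hence
\[
\|Sf\|_\infty\prec\eta_0\min\{h^{-2}\|f\|_\infty,h^{-1}\|f\|_{3/2}\}.
\]
By \eqref{eq:gain}, this proves all of \eqref{eq:F} except the bound $\|Sf\|_{-1/2}\prec\eta\|f\|_{3/2}$.

Embed $\M$ isometrically in a Euclidean space, and let $\phi$ be a coordinate function or one of the $\phi_a$. On the support of each tree, $|\phi(x_*)-\phi(x_o)|\prec h$. The value of a block $\Box_j$ at a point is the integral against a measure of bounded mass, with density at most $C2^{jd}$. Apply Lemma \ref{lem:tree}(2) with $\theta=(2^jh)^d$ when $2^jh\le1$, and the sup bound otherwise. This gives
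\begin{equation}\label{eq:LP}
\|\Box_jS\phi\|_\infty\prec\eta_0h^{-1}\min\{1,(2^jh)^{d/2}\}.
\end{equation}
Consequently
\[
\|S\phi_a\|_{-2}\prec\eta_0h^{-1}(h^{d/2}+h^2)\le(N\epsilon)^{-1/2}+\eta h\le\cE,
\]
which proves \eqref{eq:Fphi}. Finally, let $b$ be the vector obtained by applying $S$ to the coordinate functions. By Taylor's formula,
\[
\|Sf-b\cdot\nabla f\|_\infty\prec\eta_0h^{-1/2}\|f\|_{3/2}.
\]
Since $d\ge1$, \eqref{eq:LP} gives $\sum_j2^{-j/2}\|\Box_jb\|_\infty\prec\eta_0h^{-1/2}$. Now \eqref{eq:bony} and \eqref{eq:gain} complete the proof of \eqref{eq:F}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Work on the event of Lemma \ref{lem:noise}, and put $P_\vartheta=\bar P+\vartheta E$. These operators are compact on $C(\cS_1)$.

\emph{Step 1: exclusion of other eigenvalues.} For admissible $\mu$,
\[
\lambda-P_\vartheta=\gamma H^{-1}(I-\vartheta HE/\gamma)-\beta\bar P\Pi .
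\]
Suppose that $(\lambda-P_\vartheta)u=h^2\bar Pg$ with $g\in C(\M)$, and put $f=\Pi u+h^2g/\beta$. Solving for $u$ and then applying $\Pi$ gives
\begin{equation}\label{eq:schur}
u=\frac\beta\gamma(V+W)f,\qquad (G^{-1}-F)f=\frac\gamma\beta g .
\end{equation}
By \eqref{eq:G} and \eqref{eq:F},
\begin{equation}\label{eq:small}
\|FGw\|_Y\prec\eta\big(h^{1/2}\|w\|_\infty+\|GTw\|_{3/2}\big)\prec\eta\|w\|_Y .
\end{equation}
So $I-FG$ has an inverse of norm at most $2$ in $\|\cdot\|_Y$. Taking $g=0$ shows that $\lambda$ is not an eigenvalue of any $P_\vartheta$. Since $P$ is Markov, its eigenvalues of modulus at least $1-Rh^2$ are exactly those for which $\mu$ lies inside $\mathcal C$.

\emph{Step 2: there are at most $q$ of them.} The Riesz projections
\[
Q_\vartheta=-\frac1{2\pi i}\oint_{\mathcal C}h^2(\lambda-P_\vartheta)^{-1}\,d\mu
\]
depend continuously on $\vartheta$, so they have constant rank. Let $Q=-\frac1{2\pi i}\oint_{\mathcal C}G_0\,d\mu$. Its range is the span of $\phi_1,\dots,\phi_q$. The elimination used in Step 1 gives
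\[
h^2(\lambda-\bar P)^{-1}=\frac{h^2}\gamma H+\frac\beta\gamma VG\Pi H .
\]
On $\mathcal C$, the operators $H$ and $V$ differ by $O(h^2)$ from their values $H_1$ and $V_1$ at $\lambda=1$. By Lemma \ref{lem:res}, $\|Q_0-V_1Q\Pi H_1\|\to0$. Hence $V_1Q\Pi H_1$ is injective on the range of $Q_0$, and $Q_0$ and $Q_1$ have rank at most $q$.

\emph{Step 3: the rate.} Let $\vartheta=1$, $\mu\in\mathcal C$ and $g=\phi_a$. Then $f_0=G_0g$ is a combination of $\phi_1,\dots,\phi_q$ with bounded coefficients. In \eqref{eq:schur}, write $f=f_0+Gw$. Lemma \ref{lem:bias} gives $G^{-1}f_0=g+O(h^2)$ in the sup norm, and $\gamma/\beta=1+O(h^2)$. Therefore
\[
w=FGw+Ff_0+O(h^2).
\]
By \eqref{eq:F} and \eqref{eq:small}, $\|w\|_Y\prec\eta+h^2$. Inserting this into the same equation and using \eqref{eq:Fphi}, we get
\[
\|w\|_{-2}\prec\eta(\eta+h^2)+\cE+h^2\prec\cE .
\]
Now \eqref{eq:G} and \eqref{eq:log} give
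\[
\|Gw\|_\infty\prec h^{3/2}\|w\|_Y+\|w\|_{-2}\prec\cE .
\]
By Lemma \ref{lem:bias} and \eqref{eq:W}, $\|(V+W)f_0-f_0\|_\infty\prec h^2+\eta h\prec\cE$, and $V+W$ is bounded in the sup norm. Thus \eqref{eq:schur} yields
\begin{equation}\label{eq:final}
\big\|h^2(\lambda-P)^{-1}\bar P\phi_a-G_0\phi_a\big\|_\infty\prec\cE\qquad\text{uniformly on }\mathcal C .
\end{equation}

Put $u_a=Q_1\bar P\phi_a$. Integrating \eqref{eq:final} against $d\mu$ and $\mu\,d\mu$ gives
\[
\|u_a-\phi_a\|_\infty+\|h^{-2}(I-P)u_a+\cL\phi_a\|_\infty\prec\cE .
\]
For large $C_0$ the $u_a$ are linearly independent. By Step 2 they form a basis of the range of $Q_1$. The matrix $\hat\Lambda$ of $h^{-2}(I-P)$ in this basis satisfies $\|\hat\Lambda-\Lambda\|\prec\cE$. Setting $\mathbf U_{ia}=u_a(x_i,y_i)$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:neg}}

(1) If row $i$ of $\bar\bW^{(1)}\bar\bW^{(2)\top}$ is nonzero, then some landmark is within $Ch$ of sample $i$ in the first sensor and within $Ch$ of some sample $j$ in the second. By a union bound, in which $j=i$ is treated separately, this has probability at most
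\[
C\min\{mh^{D_1},\ mnh^{D_1+D_2}+mh^{d+d_1+d_2}\}.
\]
The last summand is at most $mnh^{D_1+D_2}$ if $nh^d\ge1$, and at most $h$ otherwise. So the probability is at most $C(\kappa+h)\to0$, and Markov's inequality gives the first claim.

For AD, a sample has a neighbor in one of the two sensors with probability at most $Cnh^{\min\{D_1,D_2\}}\to0$. Every sample without neighbors gives a zero row of $I-\bM$.

(2) Let $I$ and $I'$ be disjoint deterministic sets of indices. Enlarge each of the two subsamples to size $n$ with fresh independent points, and use them as landmarks and data in Case III. There $\kappa=n^2h^{D_1+D_2}\ge L^{C_0}$. Step 2 in the proof of Lemma \ref{lem:noise}, which does not use $D>d$, shows that $\|A1\|_\infty\le C$ with probability at least $1-n^{-2}$. In that case
\[
\max_i\sum_{j\in I,\ l\in I'}\bW^{(1)}_{ij}\bW^{(2)}_{jl}\le Cn^2h^{D_1+D_2}.
\]
Splitting the indices by each binary digit, we cover all pairs $j\ne l$ by $O(L)$ such sets $I\times I'$. Since $nh^{D_1}\ge L^{C_0}$, Chernoff's inequality shows that all row sums of $\bW^{(1)}$ are at least $nh^{D_1}/C$ with probability tending to one. Also $1-\bM^{(2)}_{jj}\le K^{(2)}(0)^{-1}\sum_{l\ne j}\bW^{(2)}_{jl}$. Hence
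\[
\|\bM^{(1)}(\bM^{(2)}-I)\|_{\infty\to\infty}\le2\max_i\sum_j\bM^{(1)}_{ij}\big(1-\bM^{(2)}_{jj}\big)\le CLnh^{D_2},
\]
as claimed. \qed

\section{Conclusion}

We proved that AD and LAD remove sensor-specific variables from finite samples, identified the operator whose eigenfunctions they compute, and found the sample threshold of $0$-LAD up to logarithms. Some questions remain. For AD with $D_2>D_1$ we have not located the exact threshold. Theorem \ref{thm:main} asks for about $\epsilon^{-D_2/2}$ samples, while the obstruction in Theorem \ref{thm:neg}(2) appears below about $\epsilon^{-D_2/2+1}$. We have not treated $\alpha>0$ below the connectivity scale, and we make no claim that the error bound or the powers of $\log n$ are optimal.

\end{document}
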